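# The exact threshold of the semidefinite relaxation for sparse principal components under general covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-penalized semidefinite program (SDP) for sparse principal component analysis is known to have a rank-one solution with the correct support when the sample size $n$ is a large multiple of $k^2\log p$, under structural conditions on the covariance matrix. Here $p$ is the dimension and $k$ the sparsity. We determine the exact sample size at which this happens, for Gaussian data with arbitrary correlations and for all $1\ll k\ll\sqrt p$. If $\rho$ is the penalty and $\sigma_1^2\ge\dots\ge\sigma_p^2$ are the marginal variances, then under a mild nondegeneracy condition the threshold is $2\rho^{-2}\max_j\sigma_j^4\log(j/k^2)$. Above it, the solution is unique, has rank one and gives the correct signed support. Below it, the optimal value diverges and no solution has a maximal eigenvector with the correct support. In the spiked identity model with signal strength $\beta$ and the tuning of Amini and Wainwright, the threshold is $8k^2\log(p/k^2)/\beta^2$.

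## 1. Introduction

When the number of variables $p$ exceeds the number of observations $n$, the maximal eigenvector of a sample covariance matrix $\widehat\Sigma$ may say little about the maximal eigenvector $z^*$ of the population covariance $\Sigma$. Consistency can be restored if $z^*$ has only $k\ll p$ nonzero entries [11]. The standard convex method for exploiting this sparsity, due to d'Aspremont et al. [6], is the semidefinite program

$$
\text{maximize}\quad f(Z):=\langle\widehat\Sigma,Z\rangle-\rho\sum_{i,j}|Z_{ij}|\qquad\text{subject to}\quad Z\succeq0,\ \operatorname{tr}Z=1. \tag{1}
$$

The estimate of $z^*$ is the maximal eigenvector of a solution.

Amini and Wainwright [1] analyzed (1) for $k=O(\log p)$ and $\rho=\beta/(2k)$. They considered block-diagonal spiked models with signal strength $\beta$, whose noise block has a narrow spectrum and a square root with bounded absolute row sums. Their main theorem has two parts. A rank-one solution exists if $n\ge Ck^2\log p$. If only $n\ge Ck\log p$, a rank-one solution has the correct signed support, provided that one exists. This leaves the question of when the relaxation is actually tight.

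Later work has approached this question from both sides. Lei and Vu [16] removed the restriction on $k$ and replaced the block structure by a limited correlation condition. They require $n\ge Ck^2\log p$, so that $\rho$ dominates every entry of $\widehat\Sigma-\Sigma$. For the spiked identity model, Deshpande and Montanari [7] showed that covariance thresholding with a second stage recovers the support from $Ck^2\log(p/k^2)$ samples. In the same model, d'Orsi et al. [9] obtained approximate recovery by the SDP at this order. For general covariance matrices, Kumar et al. [13] gave counterexamples to thresholding methods, together with an iterative method that uses $O(k^2\log k\log p)$ samples. On the negative side, Krauthgamer, Nadler and Vilenchik [12] proved that the constrained form of (1) is not tight in a regime where $p/n$ is a large constant and $k\ge2p/\sqrt n$. Ma and Wigderson [17] treated a stronger relaxation, and Berthet and Rigollet [4] gave conditional hardness results. These lower bounds concern $n=O(k^2)$, so they do not detect the logarithmic factor.

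In this paper, we show that success and failure of (1) are separated by the value one of the order parameter

$$
\theta:=\frac{n\rho^2}{2L},\qquad\text{where}\quad L:=\max_{1\le j\le p}\ \sigma_j^4\log\frac{j}{k^2}, \tag{2}
$$

and $\sigma_1^2\ge\dots\ge\sigma_p^2$ are the diagonal entries of $\Sigma$. The result holds for each covariance sequence individually, and not only in a worst-case sense. It needs no block structure and no incoherence condition. To our knowledge, the exact constant has not appeared in the literature even for the spiked identity model.

Section 2 states the result and its consequences. Sections 3 and 4 prove its two parts, and Section 5 discusses its limits. Standard tools and two technical proofs are placed in the appendices.

### 1.1. Notation

For a matrix $A$, we write $\|A\|$ and $\|A\|_{\mathrm{HS}}$ for the spectral and Hilbert–Schmidt norms, and $\|A\|_1$ and $\|A\|_\infty$ for the *entrywise* norms. The trace inner product is $\langle A,B\rangle$ and the entrywise product is $A\circ B$. The covariance of a random matrix means that of the vector of all its entries. Soft thresholding, $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$, acts entrywise.

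Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines and may depend on fixed parameters, but not on $(n,p,k)$.

## 2. Main results and consequences

Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows. Set $\widehat\Sigma=X^TX/n$ and $\Delta=\widehat\Sigma-\Sigma$, and let $V$ be the optimal value of (1). We label the variables so that $\sigma_j^2=\Sigma_{jj}$ is nonincreasing in $j$. The signed support is a vector $s\in\{-1,0,1\}^p$, whose support $S$ is any set of size $k$. Throughout,

$$
k\to\infty\qquad\text{and}\qquad \ell:=\log(p/k^2)\to\infty. \tag{3}
$$

For fixed constants $\beta,c_0>0$, we consider the following conditions.

**A1.** The vector $z^*=s/\sqrt k$ is an eigenvector of $\Sigma$ with eigenvalue $1+\beta$, and all other eigenvalues are at most $1$.

**A2.** $L\ge c_0\ell$.

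Condition A1 includes the model of [1] without its conditions on the noise block, and it allows correlation between $S$ and $S^c$. Condition A2 only rules out cases in which nearly all variances vanish. It holds whenever, for some fixed $a>0$, at least $k^2(p/k^2)^a$ variances are bounded away from zero.

**THEOREM 1 (Exact SDP threshold).** *Assume (3), A1 and A2, and let $\rho=\gamma\beta/k$ for a fixed $\gamma\in(0,1)$.*

(a) Achievability: *if $\liminf\theta>1$, then w.h.p. the program (1) has a unique solution, and this solution is $\widehat z\,\widehat z^T$ with $\operatorname{sign}(\widehat z)=s$. In this part, A2 may be replaced by $n=\Omega(k^2\ell)$.*

(b) Converse: *if $\limsup\theta<1$, then $V\to\infty$ in probability. Moreover, w.h.p. no solution of (1) has in its range a nonzero vector supported on $S$, and every solution has rank at least $cn/(k\log p)$.*

REMARKS. The threshold depends on $\Sigma$ only through its diagonal. The functional $L$ resembles the expression $\max_j\sigma_j\sqrt{\log(j+1)}$ for the order of a maximum of independent Gaussians [23]. Here, however, the $k^2$ largest variances play no role and the constant is exact.

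The rank bound shows that no rank-one solution exists between $n=Ck\log p$ and the threshold. In that range, the hypothesis of the conditional guarantee [1, Theorem 2(b)] therefore fails w.h.p.

### 2.1. Spiked ensembles

Under A1 we have $\sigma_1^2\le1+\beta/k$, so $L\le(1+o(1))\ell$. For $\Sigma=I+\beta z^*z^{*T}$ we have $L=\ell$. Theorem 1 thus identifies the spiked identity model as least favorable.

**COROLLARY 2.** *Assume (3), let $\rho=\gamma\beta/k$ with $\gamma\in(0,1)$, and fix $\varepsilon>0$. Put*

$$
n^*:=\frac{2k^2\log(p/k^2)}{\gamma^2\beta^2}.
$$

*If $n\ge(1+\varepsilon)n^*$, the conclusion of Theorem 1(a) holds for every $\Sigma$ satisfying A1. If $n\le(1-\varepsilon)n^*$, the conclusion of Theorem 1(b) holds for $\Sigma=I+\beta z^*z^{*T}$.*

REMARKS. Suppose that $k=p^{o(1)}$, which includes the regime of [1].

(i) In the spiked identity model, the $\chi^2$ bounds of [14] give, w.h.p.,
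$$\max_{j\notin S}\widehat\Sigma_{jj}\le1+(2+o(1))\sqrt{\log p/n},\qquad \min_{j\in S}\widehat\Sigma_{jj}\ge1+(1-o(1))\beta/k$$
when $n=\Omega(k^2\log p)$. So diagonal thresholding succeeds with $(4+\varepsilon)k^2\log p/\beta^2$ samples. With $\gamma=1/2$, the SDP needs asymptotically twice this number.

(ii) If $p^a$ variables have variance $1+o(1)$ and the rest have variance $\sigma^2<1$, then $L\sim\max\{a,\sigma^4\}\log p$. Up to $p^{\sigma^4}$ noisier variables can thus be present at no first-order cost.

### 2.2. Eigenvectors with unequal entries

We prove Theorem 1 with A1 and the choice of $\rho$ replaced by the following weaker condition.

**A1′.** We have $\|\Sigma\|\le1/c_0$ and $c_0\le k\rho\le1/c_0$. The two largest eigenvalues of $\Sigma_0:=\Sigma-\rho ss^T$ differ by at least $c_0$. Its unit maximal eigenvector $y$ satisfies $\operatorname{sign}(y)=s$ and $|y_i|\ge c_0/\sqrt k$ for $i\in S$.

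Under A1 and $\rho=\gamma\beta/k$, this holds with $y=z^*$ after decreasing $c_0$.

It also holds for $\Sigma=\beta zz^T+\operatorname{diag}(I_S,\Gamma)$, where $0\preceq\Gamma\preceq I$ and $z$ is a unit vector with signed support $s$ and $|z_i|\ge a/\sqrt k$ on $S$, provided that $\gamma<a^2$. To see this, flip signs so that $z\ge0$. The $S\times S$ matrix $\beta zz^T-\rho ss^T$ has entries at least $(1-\gamma/a^2)\beta z_iz_j$, and it has only one positive eigenvalue $\lambda$. With $y$ its Perron vector, we have $\beta(a^2-\gamma)\le\lambda\le\beta\langle z,y\rangle$. The eigenvalue equation then gives $y_i\ge(1-\gamma/a^2)z_i$.

## 3. Proof of Theorem 1(a)

### 3.1. Outline

For any $p\times p$ matrix $A$, define the seminorm

$$
\Phi(A):=\sup_{Z\in\mathcal Z}|\langle A,Z\rangle|,\qquad \mathcal Z:=\{Z\succeq0:\ \operatorname{tr}Z\le1,\ \|Z\|_1\le k\}.
$$

It is invariant under transposition and satisfies

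$$
\Phi(A)\le\|A\|,\qquad\Phi(A)\le k\|A\|_\infty,\qquad\Phi(A)^2\le\Phi(AA^T). \tag{4}
$$

The last inequality follows from $|\langle A,Z\rangle|\le\|Z^{1/2}A\|_{\mathrm{HS}}\|Z^{1/2}\|_{\mathrm{HS}}$.

We first show that the SDP is exact if $\Phi(\eta_t(\Delta))$ is small for some $t$ slightly below $\rho$. We then show that this quantity vanishes above the threshold.

Soft thresholding has been used before to bound the value of the SDP [3, 9], by way of the spectral norm. That norm is too large for our purpose. Take the block model above with $\Gamma=\sigma^2I$, and let $\theta$ tend to a limit in $(1,\sigma^{-2})$. For small $\varepsilon$, a row of $\Delta$ indexed by $S$ has far more than $k^2$ entries exceeding $(1+\varepsilon)\rho$, so $\|\eta_t(\Delta)\|\to\infty$.

Instead, we assign each large entry to the one of its two variables with the smaller variance. The resulting triangular matrix has sparse rows, although its columns may be dense. The last inequality in (4) lets us use row sparsity alone.

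### 3.2. A condition for general noise matrices

The next lemma is deterministic. Its first two steps follow the primal–dual witness method of [1, 16].

**LEMMA 3.** *Assume A1′, and let $t=(1-\varepsilon)\rho$ with $\varepsilon\in(0,1)$. There is $\delta=\delta(c_0,\varepsilon)>0$ with the following property. If a symmetric matrix $\Delta$ satisfies*

$$
\Phi(\eta_t(\Delta))\le\delta\qquad\text{and}\qquad\max_j\|\Delta_{S\cup\{j\},S\cup\{j\}}\|\le\delta/\sqrt k, \tag{5}
$$

*then (1) with $\widehat\Sigma=\Sigma+\Delta$ has a unique solution $\widehat z\,\widehat z^T$, and $\operatorname{sign}(\widehat z)=s$.*

PROOF. Let $N$ agree with $\Delta$ on $S\times S$ and with $\eta_t(\Delta)$ elsewhere. Then $Q:=\Delta-N$ vanishes on $S\times S$, and $\|Q\|_\infty\le t$. Since $\|N-\eta_t(\Delta)\|\le\|\Delta_{SS}\|_{\mathrm{HS}}\le\delta$, we have $\Phi(N)\le2\delta$. Each row of $N$ also satisfies $\|N_{jS}\|_2\le\delta/\sqrt k$.

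*Step A: the candidate.* Let $\mu_0=\lambda_{\max}(\Sigma_0)$. The block $(\Sigma_0)_{SS}$ has maximal eigenpair $(\mu_0,y_S)$ and eigengap at least $c_0$. Let $(\mu,\widehat z_S)$ be the maximal eigenpair of $(\Sigma_0+\Delta)_{SS}$, and extend the unit vector $\widehat z_S$ by zeros. By the Weyl and Davis–Kahan inequalities, after a choice of sign,

$$
|\mu-\mu_0|\le\delta,\qquad\|\widehat z-y\|_2\le C\delta/\sqrt k.
$$

For small $\delta$, it follows that $\operatorname{sign}(\widehat z)=s$, that $s^T\widehat z=\|\widehat z\|_1\ge c_0\sqrt k/2$, and that $f(\widehat z\,\widehat z^T)=\mu$.

*Step B: the off-diagonal block.* The vector $r:=(\Sigma_0+N-\mu I)\widehat z$ vanishes on $S$. For $j\notin S$ we have $(\Sigma_0y)_j=0$, so

$$
|r_j|\le\|\Sigma_0\|\,\|\widehat z-y\|_2+\|N_{jS}\|_2\le C\delta/\sqrt k.
$$

Hence $b:=r/(s^T\widehat z)$ satisfies $\|b\|_\infty\le C\delta/k\le\varepsilon\rho/2$. The symmetric matrix

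$$
B:=\Sigma_0+N-\mu I-bs^T-sb^T
$$

satisfies $B\widehat z=0$, and

$$
\widehat\Sigma=\mu I+B+\rho ss^T+(Q+bs^T+sb^T).
$$

The term in parentheses vanishes on $S\times S$, and its entries are at most $(1-\varepsilon/2)\rho$ in modulus. Let $Z^\circ$ denote $Z$ with its $S\times S$ block set to zero. Since $s^TZs\le\|Z_{SS}\|_1$, every feasible $Z$ obeys

$$
f(Z)-\mu\le\langle B,Z\rangle-\frac{\varepsilon\rho}2\|Z^\circ\|_1. \tag{6}
$$

*Step C: optimality and uniqueness.* Let $P:=I-\widehat z s^T/(s^T\widehat z)$ and $Y:=PZP^T\succeq0$. Because $BP=B$ and $s^TP=0$,

$$
\langle B,Z\rangle=\langle B,Y\rangle=\langle\Sigma_0-\mu I,Y\rangle+\langle N,Y\rangle.
$$

We have $\langle y,s/\sqrt k\rangle\ge c_0$. Every unit vector $x\perp s$ therefore has $\langle x,y\rangle^2\le1-c_0^2$, and so $x^T\Sigma_0x\le\mu_0-c_0^3$. As the range of $Y$ is orthogonal to $s$, the first term is at most $-(c_0^3-\delta)\operatorname{tr}Y$.

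The matrix $P$ is block diagonal, equals the identity on $S^c$, and has columns of $\ell_1$-norm at most $2$. Thus $\|Y^\circ\|_1\le2\|Z^\circ\|_1$. Also $\|Y_{SS}\|_1\le k\operatorname{tr}Y$. By homogeneity,

$$
\langle N,Y\rangle\le2\delta\max\{\operatorname{tr}Y,\|Y\|_1/k\}\le2\delta\operatorname{tr}Y+\frac{4\delta}k\|Z^\circ\|_1.
$$

Substituting in (6) gives

$$
f(Z)-\mu\le-(c_0^3-3\delta)\operatorname{tr}Y-\Big(\frac{\varepsilon\rho}2-\frac{4\delta}k\Big)\|Z^\circ\|_1.
$$

For small $\delta$, both expressions in parentheses are positive. So $f(Z)\le\mu$, and equality forces $Y=0$. In that case the range of $Z$ lies in $\ker P=\operatorname{span}(\widehat z)$, and $Z=\widehat z\,\widehat z^T$. $\square$

### 3.3. The sample covariance

By the hypothesis of part (a), we can fix $\varepsilon\in(0,1/4)$ such that, with $t=(1-\varepsilon)\rho$ and $t_0=(1-2\varepsilon)\rho$, eventually

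$$
nt_0^2\ge2(1+\varepsilon)^2L\qquad\text{and}\qquad n\ge ck^2\ell. \tag{7}
$$

This is the only use of A2 in this section. Since $\log p=\ell+2\log k$, we obtain

$$
k^2/n\to0\qquad\text{and}\qquad k\log p/n\to0. \tag{8}
$$

We use the standard facts (G1)–(G6) listed in Appendix A. By (G5), a union bound and (8), the second condition in (5) holds w.h.p. Part (a) therefore follows from Lemma 3 and the next result.

**PROPOSITION 4.** *Under (7), $\Phi(\eta_t(\Delta))\to0$ in probability.*

The proof needs two lemmas. Define the triangular mask $H_{ij}:=\mathbb I[\,j<i,\ |\Delta_{ij}|>t\,]$.

**LEMMA 5.** *There is a constant $K$ such that the following event $\mathcal E$ has probability $1-O(p^{-4})$:*

1. *$\|\widehat\Sigma\|\le Ke^\ell$, and $\|\widehat\Sigma_{JJ}\|\le K$ for all $|J|\le k^2$;*
2. *every row of $H$ contains at most $k^2$ ones.*

PROOF. There are at most $e^{k^2(\ell+1)}$ sets of size $k^2$, and $k^2(\ell+1)+4\log p=O(n)$. Also $p/n\le e^\ell$ eventually. So the first claim follows from (G5).

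For the second, fix $i$. We may assume $\sigma_i>0$, since otherwise row $i$ of $\Delta$ is zero. Let $x_i$ be column $i$ of $X$, and put $a_i:=\widehat\Sigma_{ii}/\sigma_i^2-1$. With probability $1-O(p^{-5})$, we have $|a_i|\le C\sqrt{\log p/n}\le\varepsilon$. Condition on such an $x_i$. Regressing the other columns on $x_i$ gives

$$
\Delta_{ij}=a_i\Sigma_{ij}+\xi_j\qquad(j<i),
$$

where $\xi$ is centered Gaussian, with covariance dominated by the corresponding block of $(1+\varepsilon)\sigma_i^2\Sigma/n$. The ordering of the variances yields $\operatorname{var}\xi_j\le(1+\varepsilon)\sigma_j^4/n$. By (G3), (7) and the definition of $L$,

$$
\mathbb E\|\eta_{t_0}(\xi)\|_2^2\le\frac Cn\sum_{j<i}e^{-(1+\varepsilon)L/\sigma_j^4}\le\frac Cn\sum_{j\ge1}\min\Big\{1,\Big(\frac{k^2}j\Big)^{1+\varepsilon}\Big\}\le\frac{Ck^2}n.
$$

Soft thresholding is $1$-Lipschitz, and each row of $\Sigma$ has $\ell_2$-norm at most $\|\Sigma\|$. Gaussian concentration therefore gives, with probability $1-O(p^{-5})$,

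$$
\sum_{j<i}\eta_{t_0}(\Delta_{ij})^2\le\frac{C(k^2+\log p)}n.
$$

Each index $j$ with $H_{ij}=1$ contributes at least $(\varepsilon\rho)^2\ge c/k^2$ to this sum. By (8), there are $o(k^2)$ such indices. A union bound over $i$ finishes the proof. $\square$

**LEMMA 6.** *Assume (3) and $n\ge ck^2\ell$, and let $d\ge k^2$. Let $T$ be a centered Gaussian matrix with $p$ rows, at most $\max\{n,p\}$ columns, and covariance at most $(Ke^\ell/n)I$. Suppose that the covariance of each row has norm at most $K/n$ and rank at most $d$. Then, uniformly over such $T$ and $d$,*

$$
\mathbb E\,\Phi(TT^T-\mathbb ETT^T)\le C\ell^{1/4}\sqrt{d/n}+o(1).
$$

The proof is in Appendix B. Taking $T=X^T/\sqrt n$ and $d=n$ gives

$$
\mathbb E\,\Phi(\widehat\Sigma)\le C\ell^{1/4}. \tag{9}
$$

PROOF OF PROPOSITION 4. The diagonal part of $\eta_t(\Delta)$ has spectral norm at most $\max_i|\Delta_{ii}|$, which tends to zero in probability. It therefore suffices to show $\mathbb E\Phi(A)\to0$, where $A$ is the strictly lower triangular part. For the mean of $A$, (4) gives

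$$
\Phi(\mathbb EA)\le k\max_{i,j}\mathbb E|\Delta_{ij}|\le Ck/\sqrt n\to0.
$$

The derivative of $X\mapsto A$ in a direction $X'$ is $H\circ(X'^TX+X^TX')/n$. Apply the Maurey–Pisier inequality (G1), and then (G2) conditionally on $X$. With $G$ an independent $n\times p$ standard Gaussian matrix, this gives

$$
\mathbb E\Phi(A-\mathbb EA)\le C\,\mathbb E[\Phi(T_1)+\Phi(T_2)],\qquad T_1:=\frac{H\circ(G^TX)}n,\quad T_2:=\frac{H\circ(X^TG)}n.
$$

Let $T$ be either $T_1$ or $T_2$. Since $\mathbb E\|T\|_{\mathrm{HS}}^2\le Cp^2$, the Cauchy–Schwarz inequality and Lemma 5 give $\mathbb E[\Phi(T)\mathbb I_{\mathcal E^c}]=O(1/p)$.

Now condition on $X\in\mathcal E$. Let $D_i$ be the diagonal matrix formed from row $i$ of $H$. Row $i$ of $T_1$ has covariance $D_i\widehat\Sigma D_i/n$, and row $i$ of $T_2$ has covariance $\widehat\Sigma_{ii}D_i/n$. Both have norm at most $K/n$ and rank at most $k^2$. The covariance of either whole matrix is at most $(\|\widehat\Sigma\|/n)I$. Thus Lemma 6 applies with $d=k^2$.

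It remains to bound the conditional means of the Gram matrices. The rows of $T_1$ are independent, so $\mathbb E_GT_1T_1^T$ is diagonal, with entries at most $Kk^2/n$. For $T_2$ we have

$$
\mathbb E_GT_2T_2^T=(HH^T)\circ\widehat\Sigma/n.
$$

The matrix $HH^T/k^2$ is positive semidefinite with entries in $[0,1]$. By the Schur product theorem, entrywise multiplication by it maps $\mathcal Z$ into $\mathcal Z$. Hence $\Phi(\mathbb E_GT_2T_2^T)\le k^2\Phi(\widehat\Sigma)/n$.

Combining these bounds with (4), (7) and (9), we obtain

$$
\mathbb E[\Phi(T)^2\mathbb I_{\mathcal E}]\le\mathbb E[\Phi(TT^T)\mathbb I_{\mathcal E}]\le\frac{k^2}n\big(K+C\ell^{1/4}\big)+\frac{C\ell^{1/4}k}{\sqrt n}+o(1)\le C\ell^{-1/4}+o(1).
$$

The right side tends to zero. $\square$

## 4. Proof of Theorem 1(b)

We show that noise alone makes the optimal value diverge, first for independent variables and then in general. We use the minimax identity

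$$
\max_{Z\succeq0,\ \operatorname{tr}Z=1}\{\langle W,Z\rangle-r\|Z\|_1\}=\min_{U=U^T,\ \|U\|_\infty\le1}\lambda_{\max}(W-rU), \tag{10}
$$

valid for symmetric $W$ and $r>0$. Denote the common value by $V_r(W)$.

### 4.1. Independent variables

**PROPOSITION 7.** *Let $G$ be an $n\times M$ standard Gaussian matrix, and fix $\alpha\in(0,1)$. Suppose that $r\to0$, $Mr^2\to\infty$ and*

$$
1/16\le nr^2\le2(1-\alpha)\log(Mr^2).
$$

*Then $V_r(G^TG/n)\to\infty$ in probability.*

The idea is that hyperplane rounding [10] would turn a dual solution of bounded value into an impossibly good cut of the signed graph of large sample correlations. Cut bounds have been used in a similar way for the Lovász number of random graphs [5]. We need the following sampling inequality, in the spirit of [21], which is proved in Appendix C.

**LEMMA 8.** *Let $u_1,\dots,u_N$ be i.i.d. Let $\kappa$ be a bounded symmetric kernel with $\mathbb E\kappa(u_1,u_2)^2\le q$, and let $\mathcal K$ be its integral operator on $L^2$ of the law of $u_1$. Then*

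$$
\mathbb E\max_{w\in\{\pm1\}^N}\Big|\sum_{i\ne j}w_iw_j\kappa(u_i,u_j)\Big|\le4N^2\|\mathcal K\|+16N\sqrt{Nq}.
$$

PROOF OF PROPOSITION 7. The hypotheses imply $n\to\infty$ and $n/M\to0$. W.h.p., at least $N:=\lfloor M/4\rfloor$ columns of $G$ have squared length at least $n$. Keep the first $N$ of them, and let $W$ be their Gram matrix divided by $n$. Deleting columns can only decrease the value, so it suffices to prove $V_r(W)\to\infty$. Lengths and directions are independent, so the directions $u_1,\dots,u_N$ of the retained columns are i.i.d. uniform on the unit sphere.

*Step A: a signed graph.* Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^5(1-\alpha)\le1-\alpha/2$. Set $t=(1+\varepsilon)r$ and

$$
\psi(x):=\operatorname{sign}(x)\,\mathbb I[\,t<|x|\le(1+\varepsilon)t\,].
$$

Let $A_{ij}=\psi(\langle u_i,u_j\rangle)$ for $i\ne j$, and $A_{ii}=0$. Put $R=\langle u_1,u_2\rangle$ and $q=\mathbb E|\psi(R)|$. The density of $R$ is $c_n(1-x^2)^{(n-3)/2}$ with $c_n\ge c\sqrt n$. Since $t\to0$ and $t\sqrt n\ge1/4$,

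$$
q\ge c\,t\sqrt n\,e^{-(1+\varepsilon)^5nr^2/2}\ge c(Mr^2)^{-(1-\alpha/2)}.
$$

Hence $Nqt^2\to\infty$. By rotation invariance, the variables $|A_{ij}|$, $i<j$, are pairwise independent. Chebyshev's inequality then gives $\|A\|_1\ge N^2q/2$ w.h.p.

*Step B: there is no good cut.* Let $a:=n\,\mathbb E[R\psi(R)]$, which lies in $[0,2nqt]$, and define

$$
\kappa(u,u'):=\psi(\langle u,u'\rangle)-a\langle u,u'\rangle.
$$

Since $\mathbb ER^2=1/n$, we have $\mathbb E\kappa(u_1,u_2)^2=q-a^2/n\le q$.

By the Funk–Hecke formula [18], the eigenvalues of $\mathcal K$ are $\mathbb E[(\psi(R)-aR)P_j(R)]$ for $j\ge0$. Here $P_j$ are the orthogonal polynomials for the law of $R$, normalized by $P_j(1)=1$. These eigenvalues vanish for $j=0,1$, and equal $\mathbb E[\psi(R)P_j(R)]$ for $j\ge2$. Laplace's representation [18] states that

$$
P_j(x)=\mathbb E\big(x+\mathrm i\sqrt{1-x^2}\,\zeta\big)^j,
$$

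where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The base has modulus at most one, so $|P_j(x)|\le x^2+1/(n-1)$ for $j\ge2$. Therefore $\|\mathcal K\|\le Cqt^2$.

The bound in Lemma 8 is thus at most $CN^2qt\,[\,t+(Nqt^2)^{-1/2}\,]=o(N^2qt)$. The linear term that we removed satisfies, for every sign vector $w$,

$$
a\sum_{i\ne j}w_iw_j\langle u_i,u_j\rangle=a\Big\|\sum_iw_iu_i\Big\|_2^2-aN\ge-2nNqt.
$$

As $n/N\to0$, we conclude that

$$
\min_{w\in\{\pm1\}^N}w^TAw\ge-o_P(N^2qt). \tag{11}
$$

*Step C: rounding the dual solution.* Put $v=V_r(W)$, which is at least $1-r>0$. Let $U$ attain the minimum in (10). The matrix $(vI-W+rU)/v$ is positive semidefinite, and its diagonal is at most one because $W_{ii}\ge1$. Raising the diagonal to one produces a correlation matrix $\Omega$.

If $A_{ij}\ne0$, then $A_{ij}W_{ij}>t$, and so $A_{ij}\Omega_{ij}\le-(t-r)/v=-\varepsilon r/v$. Let $w$ be the sign vector of an $N(0,\Omega)$ sample, so that $\mathbb E_w w_iw_j=(2/\pi)\arcsin\Omega_{ij}$. Since $\arcsin$ is odd and $\arcsin x\le x$ for $x\le0$, we have w.h.p.

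$$
\min_ww^TAw\le\mathbb E_w\,w^TAw\le-\frac{2\varepsilon r}{\pi v}\|A\|_1\le-\frac{cN^2qt}v.
$$

Comparison with (11) shows that $1/v\to0$ in probability. $\square$

### 4.2. General covariance

We now prove that

$$
\frac V{1+k/n}\to\infty\quad\text{in probability.} \tag{12}
$$

Let $m$ attain the maximum in (2). Write $\sigma=\sigma_m$ and $h=\log(m/k^2)$, so that $L=\sigma^4h$. Since $h\le\ell$ and $\sigma$ is bounded, A2 gives $\sigma^4\ge c_0$ and $h\to\infty$. By hypothesis, there is a fixed $\alpha\in(0,1/2)$ such that eventually

$$
n\rho^2\le2(1-2\alpha)\sigma^4h. \tag{13}
$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $n\rho^2\le\sigma^4/16$.* We use the normalized sample covariance as a feasible point, as in [12]. Let $W$ be the leading $m\times m$ block of $\widehat\Sigma$. Its trace has mean at least $\sigma^2m$ and variance $O(m)$, so $\operatorname{tr}W\ge\sigma^2m/2$ w.h.p. Since $W$ has rank at most $n$, we have $\|W\|_{\mathrm{HS}}\ge\operatorname{tr}W/\sqrt n$. Also $\|W\|_1\le m\|W\|_{\mathrm{HS}}$. Taking $Z=W/\operatorname{tr}W$ gives

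$$
V\ge\frac{\|W\|_{\mathrm{HS}}}{\operatorname{tr}W}\big(\|W\|_{\mathrm{HS}}-\rho m\big)\ge\frac{\sigma^2m}{4n}.
$$

Here $n+k=O(k^2)=o(m)$, so (12) follows.

*Case 2: $n\rho^2>\sigma^4/16$.* Now $k/n\to0$, and we must show $V\to\infty$. We use the restricted invertibility theorem of Spielman and Srivastava [22] in the following form. For any nonzero positive semidefinite $m\times m$ matrix $\Lambda$ and any $\varepsilon\in(0,1)$, there is a set $J$ with

$$
|J|\ge\big\lfloor\varepsilon^2\operatorname{tr}\Lambda/\|\Lambda\|\big\rfloor\qquad\text{and}\qquad\Lambda_{JJ}\succeq(1-\varepsilon)^2\frac{\operatorname{tr}\Lambda}m\,I.
$$

Applied to the leading $m\times m$ block of $\Sigma$, it gives a set with $cm\le|J|\le m$ and $\Sigma_{JJ}\succeq\tau I$, where $\tau=(1-\varepsilon)^2\sigma^2$. We may therefore represent the columns of $X$ indexed by $J$ as $\sqrt\tau\,G+X'$. Here $G$ is standard Gaussian, and $X'$ is independent of $G$ with i.i.d. $N(0,\Sigma_{JJ}-\tau I)$ rows.

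Set $r=(1+\varepsilon)\rho/\tau$. Then $r\to0$, $nr^2\ge1/16$ and $\log(|J|r^2)=h+O(1)$. By (13), Proposition 7 applies to $G$ if $\varepsilon$ is small enough.

Let $Z$ attain $V_r(G^TG/n)$, chosen as a function of $G$, and put $Q=\tau\langle G^TG/n,Z\rangle$. Proposition 7 says that $Q-(1+\varepsilon)\rho\|Z\|_1\to\infty$ in probability. Hence $Q\to\infty$ in probability, and $\rho\|Z\|_1\le Q/(1+\varepsilon)$ w.h.p. Moreover,

$$
\langle\widehat\Sigma_{JJ},Z\rangle\ge Q+\frac{2\sqrt\tau}n\langle GZ,X'\rangle.
$$

Given $G$, the last term is centered Gaussian. Its variance is at most $4\|\Sigma\|Q/n$, because $Z^2\preceq Z$. Thus $V\ge\varepsilon Q/(1+\varepsilon)-O_P(\sqrt Q)$, which proves (12).

### 4.3. Support and rank of the solutions

Let $U$ attain the minimum in (10) for $W=\widehat\Sigma$ and $r=\rho$. Every solution $Z$ of (1) satisfies

$$V=f(Z)\le\langle\widehat\Sigma-\rho U,Z\rangle\le V.$$

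Its range therefore lies in the maximal eigenspace of $\widehat\Sigma-\rho U$. If this eigenspace contained a unit vector $w$ supported on $S$, then

$$
V=w^T(\widehat\Sigma-\rho U)w\le\|\widehat\Sigma_{SS}\|+\rho k=O_P(1+k/n).
$$

By (12), this event has probability tending to zero.

For the rank bound we may assume $n\ge\log p$, since the claim is otherwise trivial. Let $d=\lceil n/\log p\rceil$. By (G5), w.h.p. $\|\widehat\Sigma_{JJ}\|\le C$ for all $|J|\le d$. Split any vector $w$ into blocks of $d$ coordinates in decreasing order of modulus. The $\ell_2$-norms of the blocks sum to at most $\|w\|_2+\|w\|_1/\sqrt d$. Hence

$$
w^T\widehat\Sigma w\le C\|w\|_2^2+\frac{C\log p}n\|w\|_1^2\qquad\text{for all }w. \tag{14}
$$

Let $Z=\sum_{l\le R}w_lw_l^T$ be a solution of rank $R$, and put $a_i=\sqrt{Z_{ii}}$. Minkowski's inequality gives $\sum_l\|w_l\|_1^2\le(\sum_ia_i)^2$.

On the indices with $a_i>0$, the matrix $(Z_{ij}/\sqrt{a_ia_j})$ has rank $R$ and trace $\sum_ia_i$. Its squared Hilbert–Schmidt norm is at most $\|Z\|_1$, because $|Z_{ij}|\le a_ia_j$. Thus $(\sum_ia_i)^2\le R\|Z\|_1$, and (14) yields

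$$
V\le C+\Big(\frac{CR\log p}n-\rho\Big)\|Z\|_1.
$$

Since $V\to\infty$, w.h.p. every solution has $R\ge n\rho/(C\log p)\ge cn/(k\log p)$. This completes the proof of Theorem 1. $\square$

## 5. Discussion

For $1\ll k\ll\sqrt p$, tightness and exact support recovery for (1) begin at the sample size $2L/\rho^2$. Given a population eigengap, correlations do not affect this threshold to first order, and the variances enter only through $L$.

The converse concerns the output of the SDP itself. It does not exclude recovery by further processing, and it is not a lower bound for other algorithms. In the spiked identity model, smaller constants can be obtained at the price of a higher polynomial running time [8, 19]. The theorem also does not cover the window $\theta\to1$, bounded $k$, or $k$ of order at least $\sqrt p$. Finally, both parts of the proof use Gaussianity. Lemma 3 does not, so extending part (a) to other sub-Gaussian distributions only requires a substitute for Proposition 4.

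## Appendix A: Gaussian inequalities

Below, $\xi$ and $\zeta$ are centered Gaussian vectors, and $\Psi$ is a nonnegative convex function.

**(G1)** *Maurey–Pisier inequality* [20]. Let $F$ be a vector-valued, locally Lipschitz map of polynomial growth that is almost surely differentiable at $\xi$. If $\xi'$ is an independent copy of $\xi$, then

$$
\mathbb E\Psi\big(F(\xi)-\mathbb EF(\xi)\big)\le\mathbb E\Psi\big(\tfrac\pi2DF(\xi)\xi'\big).
$$

This follows by integrating $DF$ along $\xi\sin\phi+\xi'\cos\phi$, $0\le\phi\le\pi/2$, and applying Jensen's inequality. Our maps are polynomials, or soft thresholds of centered polynomials at a level $t>0$. Such a polynomial equals $\pm t$ with probability zero, so the differentiability condition holds.

**(G2)** If $\operatorname{cov}\xi\preceq\operatorname{cov}\zeta$, then $\mathbb E\Psi(\xi)\le\mathbb E\Psi(\zeta)$. This is Jensen's inequality, since $\zeta$ has the law of $\xi$ plus an independent centered Gaussian vector.

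**(G3)** If $\operatorname{cov}\xi\preceq\nu^2I$ and $F$ is real-valued and $1$-Lipschitz, then $\mathbb P[F(\xi)\ge\mathbb EF(\xi)+\nu x]\le e^{-x^2/2}$ [15]. Also, a centered Gaussian variable $g$ of variance at most $v^2$ satisfies $\mathbb E\eta_u(g)^2\le v^2e^{-u^2/(2v^2)}$. The latter follows by using $(x+u)^2\ge x^2+u^2$, for $x\ge0$, in the Gaussian density.

**(G4)** [2, Theorem 3.1]. Let $H$ be a fixed $p\times p$ zero–one matrix with at most $D$ ones in each row and column. If $G$ is standard Gaussian, then $\mathbb E\|H\circ G\|\le C(\sqrt D+\sqrt{\log p})$.

**(G5)** [24, Section 4.7]. For a fixed set $J$, with probability at least $1-2e^{-x}$,

$$
\|\Delta_{JJ}\|\le C\|\Sigma_{JJ}\|\Big(\sqrt{\frac{|J|+x}n}+\frac{|J|+x}n\Big).
$$

**(G6)** [14, Lemma 1]. If $\operatorname{cov}\xi$ has norm at most $v^2$ and rank at most $d$, then $\big|\|\xi\|_2^2-\mathbb E\|\xi\|_2^2\big|\le2v^2(\sqrt{dx}+x)$ with probability at least $1-2e^{-x}$.

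## Appendix B: Proof of Lemma 6

We begin with a bound for Gaussian matrices whose entries may be dependent.

**LEMMA 9.** *Let $W$ be a centered Gaussian $p\times p$ matrix with covariance at most $\nu^2I$ and entry variances at most $v^2$. For every $u\ge v>0$,*

$$
\mathbb E\Phi(W)\le2ku+C\nu\Big\{\sqrt p\,e^{-u^2/(4v^2)}+(1+\nu/u)\sqrt{\log p}\Big\}.
$$

PROOF. By (4), $\Phi(W)\le2ku+\|\eta_{2u}(W)\|$. By symmetry, $\mathbb E\eta_{2u}(W)=0$. Let $H'_{ij}=\mathbb I[|W_{ij}|>2u]$, and let $D$ be the largest number of ones in a row or column of $H'$. With $W'$ an independent copy of $W$, facts (G1), (G2) and (G4) give

$$
\mathbb E\|\eta_{2u}(W)\|\le\tfrac\pi2\,\mathbb E\|H'\circ W'\|\le C\nu\big(\mathbb E\sqrt D+\sqrt{\log p}\big).
$$

We have $u\sqrt D\le\max_w\|\eta_u(w)\|_2$, where $w$ ranges over the $2p$ rows and columns of $W$. By (G3), this maximum has expectation at most $v\sqrt p\,e^{-u^2/(4v^2)}+C\nu\sqrt{\log p}$. The claim follows because $v\le u$. $\square$

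To prove Lemma 6, we distinguish two cases.

*Case 1: $\ell\ge(\log p)^{2/3}$.* Let $g,g'$ be rows of $T$, possibly equal. Then $4\langle g,g'\rangle=\|g+g'\|_2^2-\|g-g'\|_2^2$. The covariances of $g\pm g'$ have norm at most $4K/n$ and rank at most $2d$. By (4), (G6) and a union bound,

$$
\mathbb E\Phi(TT^T-\mathbb ETT^T)\le\frac{Ck}n\big(\sqrt{d\log p}+\log p\big).
$$

The claim follows from $\sqrt{\log p}\le\ell^{3/4}$, $k/\sqrt n\le C\ell^{-1/2}$ and (8).

*Case 2: $\ell<(\log p)^{2/3}$.* Now $e^\ell=p^{o(1)}$ and $k^2=p^{1-o(1)}$. In particular, eventually $d\ge\log p$ and $n\ge k^2$. With $T'$ an independent copy of $T$, (G1) gives

$$
\mathbb E\Phi(TT^T-\mathbb ETT^T)\le\pi\,\mathbb E\Phi(TT'^T).
$$

Given $T\ne0$, the matrix $TT'^T$ satisfies the hypotheses of Lemma 9 with

$$
v^2=\frac Kn\max_i\|T_{i\cdot}\|_2^2,\qquad\nu^2=\frac{Ke^\ell}n\|T\|^2.
$$

By (G6), $\mathbb Ev\le C\sqrt d/n$. Comparison with a standard Gaussian matrix through (G2) gives $\mathbb E\|T\|^2\le Ce^\ell(p+n)/n\le Ce^{2\ell}$. Hence $\mathbb E\nu^2\le Ce^{3\ell}/n$.

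Apply Lemma 9 with $u=4v\sqrt\ell+n^{-1/2}$ and average over $T$. This yields

$$
\mathbb E\Phi(TT'^T)\le\frac{Ck\sqrt{\ell d}}n+\frac{2k}{\sqrt n}+Ce^{3\ell/2}\sqrt{\frac pn}\,e^{-4\ell}+Ce^{3\ell}\sqrt{\frac{\log p}n}.
$$

The first term is at most $C\sqrt{d/n}$. The other three are $O(\ell^{-1/2})$, $O(e^{-2\ell})$ and at most $p^{-1/2+o(1)}$, respectively. $\square$

## Appendix C: Proof of Lemma 8

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [15, Chapter 4] give, for any class $\mathcal F$ of bounded functions and any index set $I$,

$$
\mathbb E\sup_{\varphi\in\mathcal F}\sum_{i\in I}|\varphi(u_i)|\le|I|\sup_{\varphi\in\mathcal F}\|\varphi\|_{L^1}+2\,\mathbb E\sup_{\varphi\in\mathcal F}\sum_{i\in I}\epsilon_i\varphi(u_i). \tag{15}
$$

A sum over $i\ne j$ equals four times the average, over uniformly random subsets $I$, of the same sum restricted to $i\in I$ and $j\notin I$. So fix $I$, and put $\varphi_w(u)=\sum_{j\notin I}w_j\kappa(u,u_j)$. It suffices to show that

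$$
\mathbb E\max_w\sum_{i\in I}|\varphi_w(u_i)|\le N^2\|\mathcal K\|+4N\sqrt{Nq}. \tag{16}
$$

Apply (15) conditionally on $(u_j)_{j\notin I}$. The left side of (16) is then at most

$$
N\,\mathbb E\max_w\|\varphi_w\|_{L^1}+2\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\epsilon_i\kappa(u_i,u_j)\Big|\le N\,\mathbb E\max_w\|\varphi_w\|_{L^1}+2N\sqrt{Nq}.
$$

By duality, $\max_w\|\varphi_w\|_{L^1}=\sup_{|g|\le1}\sum_{j\notin I}|(\mathcal Kg)(u_j)|$. A second application of (15) bounds its expectation by

$$
N\|\mathcal K\|+2\,\mathbb E\Big\|\sum_{j\notin I}\epsilon_j\kappa(\cdot,u_j)\Big\|_{L^1}\le N\|\mathcal K\|+2\sqrt{Nq}.
$$

This proves (16). $\square$
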